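# Optimal exact oracle inequalities for large linear architectures: an application to reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely an estimator can compete, in squared loss, with the best member of a large function class when the target function may lie outside the class. We consider classes that $N$ linear features approximate to accuracy $N^{-1/p}$ with $p>2$, such as Hölder balls of smoothness $s<d/2$ in dimension $d$. The best known exact oracle inequalities for these classes have remainder $n^{-1/p}$. We show that the optimal remainder is $\max\{n^{-2/(p+2)},n^{-2/(2p-1)}\}$, so that misspecification costs nothing in the rate exactly when $p\le3$. We also determine the optimal rate for any amount of unlabelled data, up to a logarithmic factor at $p=4$. Although nothing is assumed about the input distribution, such data improve the rate polynomially when $p>3$. For Hölder balls our bound holds at all confidence levels simultaneously. We apply the results to value function estimation from a single trajectory.

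## 1. Introduction

Let $(X,Y)$ be a random pair with values in $\mathcal X\times[-1,1]$, let $\mu$ be the law of $X$, let $\eta(x)=\mathbb E[Y\mid X=x]$, and consider the loss
$$\mathcal L(f)\doteq\|f-\eta\|_\mu^2 ,$$
where $\|\cdot\|_\mu$ is the $L^2(\mu)$-norm. We observe $m$ independent inputs, of which $n\le m$ come with their labels. The usual supervised problem has $m=n$. Given a class $\mathcal F$ of $[-1,1]$-valued functions, we want an estimate $\hat f$, not necessarily in $\mathcal F$, with small *regret*
$$\mathcal E(\hat f)\doteq\mathcal L(\hat f)-\inf_{f\in\mathcal F}\mathcal L(f).$$
Nothing is assumed about $\mu$ or $\eta$. In particular the problem may be *inconsistent*, meaning that the infimum is positive.

Our motivation is value function estimation in reinforcement learning. There $X$ is a state, $Y$ is a return, and a smoothness assumption on the value function is hard to verify. Pires and Szepesvári (2012) stressed that in inconsistent problems an oracle inequality guarantees convergence to the smallest loss only if it is *exact*, that is, if its leading constant is one. They proved such inequalities for norm-penalized estimators in finite-dimensional linear systems. They also asked for exact inequalities that are *uniform*, in that a single estimator satisfies them at every confidence level.

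How small can the remainder of an exact inequality be? Suppose that $\mathcal F$ has metric entropy of order $\epsilon^{-p}$. If $\eta\in\mathcal F$, the optimal rate is $n^{-2/(p+2)}$. Rakhlin, Sridharan and Tsybakov (2017) showed that this rate survives inconsistency when $p<2$. For $p>2$ they obtained the upper bound $n^{-1/p}$ and a lower bound of $n^{-1/(p-1)}$. To our knowledge this gap has stayed open, even for Lipschitz functions of three or more variables.

### 1.1. Goals

Our goal is to close the gap. For $p>2$, define
$$\psi(n,m)\doteq\max\Big\{n^{-\frac2{p+2}},\ (nm)^{-\frac1{2p-1}},\ n^{-\frac1{p-1}}\Big\}.\tag{1}$$
We show that expected regret $O(\psi)$ is attainable for every class that $N$ linear features approximate uniformly to accuracy $O(N^{-1/p})$. We prove a matching lower bound for every class that shatters $N$ points at that scale. (At $p=4$ and for large $m$ the two bounds differ by a logarithmic factor.) The Hölder ball of smoothness $s$ on $[0,1]^d$ has both properties with $p=d/s$, and for it the results are as follows.

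| Estimators | Optimal regret | Same exponent as for $\eta\in\mathcal F$ |
|---|---|---|
| with values in a fixed multiple of the ball | $n^{-1/p}$ | for no $p>2$ |
| arbitrary, no unlabelled data | $\max\{n^{-2/(p+2)},n^{-2/(2p-1)}\}$ | iff $p\le3$ |
| arbitrary, unlimited unlabelled data | $\max\{n^{-2/(p+2)},n^{-1/(p-1)}\}$ | iff $p\le4$ |

In the supervised problem, therefore, neither $n^{-1/p}$ nor $n^{-1/(p-1)}$ is the true rate. For Lipschitz functions the rate improves from $n^{-1/3}$ to $n^{-2/5}$ when $d=3$, and from $n^{-1/4}$ to $n^{-2/7}$ when $d=4$. For Hölder balls our inequality is also uniform.

The improvement comes from features that are too numerous to be fitted reliably. Suppose that the residual of a coarse fit has correlation $\Delta$ with some bounded combination of $N\le n$ features, and that $\Delta$ is far below the noise level $\sqrt{N/n}$. A fit on these features is then mostly noise. Yet a small multiple of that fit still lowers the loss by about $\Delta^4n/N$. The oracle can use the same features only with amplitude $a=N^{-1/p}$, so it gains about $a\Delta$. Its net advantage is at most of order $a^{4/3}(N/n)^{1/3}$, whereas discarding the features concedes $a\sqrt{N/n}$.

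Section 2 casts value estimation in this framework. Section 3 gives the estimator and the upper and lower bounds. Section 4 returns to value estimation and discusses earlier work, and Section 5 concludes. The proofs are in the appendix.

## 2. Value estimation in Markov reward processes

Let $(X_0,R_1,X_1,\dots)$ be a Markov reward process on $\mathcal X$ with state transition kernel $P$, stationary distribution $\mu$ and discount factor $\gamma\in[0,1)$. We scale the rewards so that $|R_t|\le1-\gamma$. The value function
$$V(x)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR_{t+1}\,\Big|\,X_0=x\Big]$$
then takes values in $[-1,1]$. From a trajectory of length $T$ we want an estimate $\hat V$ for which $\|\hat V-V\|_\mu^2$ is close to $\inf_{f\in\mathcal F}\|f-V\|_\mu^2$.

Fix a rollout length $T_1$ and a waiting time $T_2$. In the first half of the trajectory, we repeatedly wait $T_2$ steps, record the current state $X_t$, and spend $T_1$ steps observing its label $\sum_{i<T_1}\gamma^iR_{t+i+1}$. In the second half we record a state every $T_2$ steps, without a label. This gives
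$$n=\Big\lfloor\frac{T}{2(T_1+T_2)}\Big\rfloor,\qquad m=n+\Big\lfloor\frac T{2T_2}\Big\rfloor.\tag{2}$$
For large $T_1$ and $T_2$ the records are nearly independent and their regression function is nearly $V$. If the horizon is long compared with the mixing time, then $m\gg n$. This is why we treat the two sample sizes separately.

## 3. Results

Throughout, $p>2$, $N_j\doteq2^j$ and $a_j\doteq N_j^{-1/p}$. All functions and estimators are assumed measurable. The letters $c,C$ denote positive constants that depend only on $p$ and on the constants in the assumptions.

An *architecture* consists, for each level $j\ge0$, of

- a feature map $\phi_j$ with at most $N_j$ coordinates and $\|\phi_j(x)\|_2\le1$ for all $x$, and
- multipliers $\omega_{j,1},\dots,\omega_{j,k}:\mathcal X\to[-1,1]$.

We call it *local* if every $\phi_j(x)$ is a standard basis vector, so that $\phi_j$ encodes a partition of $\mathcal X$. Let $\mathcal V_j$ be the span of the products of a multiplier and a coordinate of $\phi_j$, and put
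$$\mathcal C_j\doteq\{g\in\mathcal V_j:\|g\|_\infty\le2\},\qquad
\mathcal B_j\doteq\{w^\top\phi_j:\ \|w^\top\phi_j\|_\infty\le1,\ \|w\|_2^2\le N_j\}.$$

**Assumption 3.1.** *There is a constant $A$ such that every $f\in\mathcal F$ has approximants $f_j\in\mathcal V_j$ with $\|f-f_j\|_\infty\le Aa_j$ and, for $j\ge1$,*
$$f_j-f_{j-1}=Aa_j\sum_{l=1}^k\omega_{j,l}v_{j,l}\quad\text{for some }v_{j,l}\in\mathcal B_j.$$

The assumption holds in the following two cases.

*Arbitrary linear features.* Suppose that for every $i\ge0$ some space $\mathcal U_i$ of bounded functions, of dimension at most $2^i$, approximates each $f\in\mathcal F$ uniformly to within $O(2^{-i/p})$. Take $\mathcal V_j=\sum_{i<j}\mathcal U_i$, $k=1$ and $\omega_{j,1}=1$. By John's theorem, $\mathcal V_j$ has a basis $\phi_j$ for which the closed symmetric convex hull of $\{\phi_j(x):x\in\mathcal X\}$ lies between the Euclidean balls of radii $N_j^{-1/2}$ and $1$. Then $\|w\|_2\le\sqrt{N_j}\,\|w^\top\phi_j\|_\infty$. Hence $\mathcal B_j$ is the whole sup-norm unit ball of $\mathcal V_j$, and the assumption holds.

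*Hölder balls.* Let $0<s<d/2$ and $r=\lceil s\rceil$. Let $\mathcal H_s$ consist of the functions on $[0,1]^d$ whose partial derivatives of order less than $r$ are bounded by one, and whose derivatives of order $r-1$ are Hölder with exponent $s-r+1$ and constant one. Let $\phi_j$ encode the partition into cubes of side $2^{-\lfloor j/d\rfloor}$. As multipliers take the monomials of degree less than $d$ in the coordinates that rescale each cube to $[0,1]^d$.

The piecewise Taylor polynomial $f_j$ of $f\in\mathcal H_s$ has error $O(a_j)$ with $p=d/s$. On each cube, $f_j-f_{j-1}$ is a polynomial of size $O(a_j)$, so its coefficients are $O(a_j)$. Thus the assumption holds with a local architecture that does not depend on $s$.

### 3.1. Correcting a least-squares fit

For $\|g\|_\infty\le2$, define the scaled residual and the *defect* of $g$ by
$$W_{j,l}\doteq\tfrac13\,\omega_{j,l}(X)\,(Y-g(X))\in[-1,1],\qquad
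\Delta_{j,l}(g)\doteq\sup_{v\in\mathcal B_j}\mathbb E[W_{j,l}\,v(X)].$$
Our first result is deterministic. It bounds the regret of a coarse fit by its defects at finer levels.

**Lemma 3.2.** *Let Assumption 3.1 hold, and let $i\le J$ and $Aa_i\le1$. If $g\in\mathcal C_i$ satisfies $\mathcal L(g)\le\inf_{\mathcal C_i}\mathcal L+\varepsilon$, then*
$$\mathcal E(g)\le2\varepsilon+A^2a_i^2+6Aa_J+6A\sum_{j=i+1}^J\sum_{l=1}^ka_j\Delta_{j,l}(g).$$

At fine levels there are too few data to remove the defects. Instead we show that a large defect can always be converted into a reduction of the loss. Set
$$M_j\doteq\min\{m,\max\{n,N_j\}\},\quad q_j\doteq\frac n{M_j},\quad
\alpha_j\doteq\min\Big\{1,\frac{N_j}{M_j}\Big\},\quad\kappa_j\doteq\max\Big\{1,\frac{N_j}{M_j}\Big\}.$$
In each round $t=1,\dots,M_j$, toss a coin that shows heads with probability $q_j$. On heads, take a fresh labelled pair $(X_t,Y_t)$ and let $W_t$ be its value of $W_{j,l}$. On tails, take a fresh unlabelled input $X_t$ and let $W_t=0$. Starting from $\theta_0=0$, run the least-mean-squares recursion, and define the *correction* $h_{j,l}$ of $g$ from the averaged iterates:
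$$\theta_t=\theta_{t-1}+\alpha_j\big(W_t-\theta_{t-1}^\top\phi_j(X_t)\big)\phi_j(X_t),\qquad
h_{j,l}\doteq\frac{3\,\omega_{j,l}}{M_j}\sum_{t=0}^{M_j-1}\theta_t^\top\phi_j.\tag{3}$$

**Lemma 3.3.** *Let $n\ge2$, and fix $g$ with $\|g\|_\infty\le2$ and $u\in(0,1/8]$. Then*
$$\mathbb E\big[\mathcal L(g)-\mathcal L(g+uh_{j,l})\big]\ \ge\ q_j\Big(\frac{u\,\Delta_{j,l}(g)^2}{2\kappa_j}-36\,\alpha_ju^2\Big).\tag{4}$$
*If the architecture is local, then for every $K>0$, with probability at least $1-2e^{-K}$, the difference $\mathcal L(g)-\mathcal L(g+uh_{j,l})$ is at least the right-hand side of (4) minus $315K/n$.*

### 3.2. The estimator and its oracle inequality

Dividing $n$ and $m$ by eight changes $\psi$ by a bounded factor. We may therefore suppose that we have three independent labelled samples of size $2n$ and an independent pool of $m$ inputs. Only levels with $N_j\le n^2$ are used.

1. For each level $i$, compute the least-squares fit $g_i$ over $\mathcal C_i$ on the first sample.
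2. For each $i<j$ and each $l$, compute the correction (3) of $g_i$ from the second sample and the pool. If the labelled pairs run out, set the correction to zero.
3. Take as candidates the functions $g_i$ and $g_i+uh$, where $h$ is a correction of $g_i$ and $u$ is a power of two in $[1/(16n),1/8]$. Clip them to $[-1,1]$. Let $\hat f$ be their aggregate by the empirical star algorithm of Audibert (2007) on the third sample.

The estimator uses neither $p$, nor $A$, nor a confidence level.

**Theorem 3.4.** *Let Assumption 3.1 hold. Put $\bar\psi=\psi(n,m)$ if $p\ne4$, and $\bar\psi=\psi(n,m)+n^{-1/3}\ln^2n$ if $p=4$. For every distribution of $(X,Y)$ on $\mathcal X\times[-1,1]$,*
$$\mathbb E\,\mathcal L(\hat f)\le\inf_{f\in\mathcal F}\mathcal L(f)+C\bar\psi .$$
*If the architecture is local, then for every $0<\delta<1$, with probability at least $1-\delta$,*
$$\mathcal L(\hat f)\le\inf_{f\in\mathcal F}\mathcal L(f)+C\Big(\bar\psi+\frac{\ln(1/\delta)}n\Big).$$

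The extra term at $p=4$ matters only when $m$ is at least $n^{4/3}$, up to logarithms. In particular it plays no role when $m=n$.

### 3.3. Lower bounds

**Assumption 3.5.** *There is a constant $b_0>0$ such that for every $N$ there are points $x_1,\dots,x_N$ at which $\mathcal F$ realizes every vector in $\{-a,0,a\}^N$, where $a=b_0N^{-1/p}$.*

Smooth bumps with disjoint supports show that $\mathcal H_s$ satisfies this assumption with $p=d/s$.

**Theorem 3.6.** *Let Assumption 3.5 hold and let $m\ge n\ge C$. For every estimator $\hat f$, possibly randomized, there is a distribution with $Y\in\{-1,1\}$ under which $\mathbb E\,\mathcal E(\hat f)\ge c\,\psi(n,m)$. There is also one under which $\mathcal E(\hat f)\ge c\,\psi(n,m)$ with probability at least $1/2$.*

The middle term of (1) is the cost of not knowing $\mu$. An input that was seen once may be a very rare point with a reliable label, or a more common point whose label is pure noise. The estimator cannot tell which, so it must discount the label. Unlabelled inputs help by exposing the common points.

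The last result identifies two settings in which the rate $n^{-1/p}$ cannot be improved.

**Proposition 3.7.** *The following hold for all large $n$ and all $m\ge n$.*

*(i) Let $\mathcal F=\mathcal H_s$ and $\Lambda\ge1$. Every estimator with values in $\Lambda\mathcal H_s$ has worst-case expected regret at least $c_\Lambda n^{-1/p}$, where $c_\Lambda>0$ depends only on $\Lambda$, $s$ and $d$.*

*(ii) There is a class with sup-norm entropy $O(\epsilon^{-p})$ for which every estimator has worst-case expected regret at least $cn^{-1/p}$.*

By (i), an optimal estimator cannot keep its Hölder norm bounded. By (ii) and Theorem 3.4, the entropy exponent does not determine the optimal regret when $p>2$.

## 4. Value estimation in Markov reward processes: results

Suppose that for some $t_0\ge1$,
$$P^t(x,\cdot)\le(1+e^{-t/t_0})\,\mu\qquad\text{for all }x\text{ and all }t\ge t_0.\tag{5}$$
This holds, for example, for every finite irreducible aperiodic chain. Choose $T_1=\lceil\ln T/(1-\gamma)\rceil$ and $T_2=\lceil2t_0\ln T\rceil$. Let $\hat V$ be the estimator of Section 3.2 applied to the records of Section 2.

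**Corollary 4.1.** *Let Assumption 3.1 and (5) hold, and let $n\ge1$ and $m$ be given by (2). For every initial state,*
$$\mathbb E\|\hat V-V\|_\mu^2\le\inf_{f\in\mathcal F}\|f-V\|_\mu^2+C\bar\psi .$$
*If the architecture is local, then for every $0<\delta<1$, with probability at least $1-\delta$,*
$$\|\hat V-V\|_\mu^2\le\inf_{f\in\mathcal F}\|f-V\|_\mu^2+C\Big(\bar\psi+\frac{\ln(1/\delta)}n\Big).$$

No smoothness of $V$ is required, and no eigenvalue of a feature covariance matrix appears. For $\mathcal F=\mathcal H_s$ and fixed $\gamma$ and $t_0$, the remainder is, up to logarithms,
$$T^{-\frac{2s}{2s+d}}\quad\text{if }d/3\le s<d/2,\qquad\qquad T^{-\frac{2s}{2d-s}}\quad\text{if }s\le d/3 .$$
These exponents cannot be improved in general, because independent states with $\gamma=0$ give the regression problem of Theorem 3.6.

### 4.1. Related work

Pires and Szepesvári (2012) treat the projected Bellman error of a fixed finite-dimensional architecture, both on-policy and off-policy. Farahmand et al. (2009) give nonparametric rates under regularity assumptions on the value function. For the value error, inequalities for temporal-difference methods generally have a leading constant larger than one. Mou et al. (2020) and Amortila et al. (2023) show that this can be unavoidable when only single transitions are observed. We obtain the constant one by using long on-policy returns.

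The closest work is that of Rakhlin, Sridharan and Tsybakov (2017), whose bounds were stated in Section 1. The first term of (1) is the classical rate of Stone (1982), and the third is the order of their lower bound. What is new here is the middle term, and the upper bound showing that nothing larger occurs. Liang et al. (2015) recover the rate $n^{-1/p}$ through offset Rademacher complexity. In online regression this rate is optimal (Rakhlin and Sridharan, 2014). Theorem 3.4 therefore separates independent from adversarial data for Hölder balls, and it cannot be derived from a worst-case online regret bound.

Mourtada et al. (2021) show the value of leaving the class in distribution-free finite-dimensional regression, where the difficulty is that linear functions are unbounded. Our classes are bounded. Göpfert et al. (2019) construct families of distributions on which unlabelled data improve the minimax rate. Here the improvement occurs over all distributions.

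Several of our ideas are borrowed. The benefit of shrinking a very noisy estimate is familiar from blockwise Stein estimation in the Gaussian sequence model (Cavalier and Tsybakov, 2001). Inequality (7) below is the potential argument of Cesa-Bianchi et al. (1996). Hiding light points among heavy ones is the standard lower-bound device in closeness testing (Batu et al., 2000; Chan et al., 2014), and our use of unlabelled inputs resembles the flattening of Diakonikolas and Kane (2016). Feldman (2020) showed that fitting examples seen only once can be necessary for optimal prediction.

## 5. Conclusion and future work

We have found the optimal remainder in exact oracle inequalities for large classes with good linear approximations. Inconsistency begins to affect the rate at $p=3$, or at $p=4$ when inputs are plentiful. The optimal estimator adds a shrunken, deliberately noisy correction to a coarse least-squares fit. Several questions remain.

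**Tails and logarithms.** Our high-probability bound needs a local architecture. For general features we have only the bound in expectation. At $p=4$ with many unlabelled inputs, a factor $\ln^2n$ separates our upper and lower bounds.

**Classes without linear structure.** By Proposition 3.7, a description of the optimal regret for all classes must involve more than entropy. Convex and monotone functions are natural cases to study next.

**Reinforcement learning.** We have not optimized the dependence on the horizon or on the mixing time, and we have not treated off-policy data.

## References

- P. Amortila, N. Jiang and Cs. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.
- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.
- T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing that distributions are close. *FOCS*, 2000.
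- A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.
- L. Cavalier and A. B. Tsybakov. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Mathematical Methods of Statistics*, 2001.
- N. Cesa-Bianchi, P. M. Long and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 1996.
- S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- A. Farahmand, M. Ghavamzadeh, Cs. Szepesvári and S. Mannor. Regularized policy iteration. *NIPS 21*, 2009.
- V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.
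- C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner. When can unlabeled data improve the learning rate? *COLT*, 2019.
- V. Koltchinskii. *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*. Springer, 2011.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- W. Mou, A. Pananjady and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.
- J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. *Mathematical Statistics and Learning*, 2021.
- B. Ávila Pires and Cs. Szepesvári. Statistical linear estimation with penalized estimators: an application to reinforcement learning. *ICML*, 2012.
- A. Rakhlin and K. Sridharan. Online non-parametric regression. *COLT*, 2014.
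- A. Rakhlin, K. Sridharan and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.
- C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.

## Appendix: proofs

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$. We use three published results. Each holds, for every $K>0$, with probability at least $1-e^{-K}$. In the first two the sample has size $n$ and $|Y|\le1$.

**(F1)** Let $\mathcal C$ be a closed convex subset of an $N$-dimensional function space whose members are bounded by $2$. The least-squares fit $g$ over $\mathcal C$ satisfies $\mathcal L(g)\le\inf_{\mathcal C}\mathcal L+C(N+K)/n$ (Koltchinskii, 2011, Section 5.1).

**(F2)** Given $D$ fixed functions with values in $[-1,1]$, the empirical star algorithm returns a convex combination of two of them whose loss exceeds the smallest of their losses by at most $C(\ln(2D)+K)/n$ (Audibert, 2007).

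**(F3)** If $Z_t$ are martingale differences with $|Z_t|\le B$, and $0<\lambda\le1/B$, then $\sum_tZ_t\le\lambda\sum_t\mathbb E_{t-1}Z_t^2+K/\lambda$. This is Freedman's inequality in the form given by Beygelzimer et al. (2011).

### A. Proof of Lemma 3.2

Fix $f\in\mathcal F$ and let $e=\eta-g$, so that $\|e\|_\infty\le3$. Then
$$\mathcal L(g)-\mathcal L(f)=2\langle e,f_i-g\rangle+2\sum_{j=i+1}^J\langle e,f_j-f_{j-1}\rangle+2\langle e,f-f_J\rangle-\|f-g\|_\mu^2.$$
Since $Aa_i\le1$, both $f_i$ and $(g+f_i)/2$ lie in $\mathcal C_i$. Comparing $g$ with this midpoint gives $\langle e,f_i-g\rangle-\frac14\|f_i-g\|_\mu^2\le\varepsilon$. Hence
$$2\langle e,f_i-g\rangle\le2\varepsilon+\tfrac12\|f_i-g\|_\mu^2\le2\varepsilon+\|f-g\|_\mu^2+A^2a_i^2 .$$
By Assumption 3.1, $\langle e,f_j-f_{j-1}\rangle\le3Aa_j\sum_l\Delta_{j,l}(g)$ and $\langle e,f-f_J\rangle\le3Aa_J$. Add these bounds and take the supremum over $f$. ∎

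### B. Proof of Lemma 3.3

We drop the indices $j$ and $l$. Put $\Sigma=\mathbb E[\phi(X)\phi(X)^\top]\preceq I$, $b=\mathbb E[W\phi(X)]$, $z_t=\theta_{t-1}^\top\phi(X_t)$ and
$$S=\sum_{t=0}^{M-1}b^\top\theta_t,\qquad\bar S=\mathbb ES,\qquad Q=\sum_{t=0}^{M-1}\theta_t^\top\Sigma\theta_t.$$
Expanding the square, and using $|\omega|\le1$ and Jensen's inequality, we get
$$\mathcal L(g)-\mathcal L(g+uh)\ge\frac9M\,(2uS-u^2Q).\tag{6}$$

*The linear term.* Taking expectations in (3) gives $\mathbb E\theta_t=qH_tb$, where $H_t=\alpha\sum_{i<t}(I-\alpha\Sigma)^i\succeq0$. An eigenvalue $x$ of $\Sigma$ corresponds to the eigenvalue $(1-(1-\alpha x)^t)/x$ of $H_t$, read as $\alpha t$ when $x=0$. Since $0\le(1-\alpha x)^t\le1/(1+\alpha tx)$, for $t\ge1$ we have
$$H_t\succeq\big(\Sigma+I/(\alpha t)\big)^{-1},\qquad H_t\Sigma H_t\preceq H_t .$$
If $w^\top\phi\in\mathcal B$, the Cauchy–Schwarz inequality gives $(b^\top w)^2\le b^\top H_tb\,(1+N/(\alpha t))$. At least $M/3$ of the indices $0\le t<M$ satisfy $t\ge M/3$. For these indices $1+N/(\alpha t)\le4\kappa$, because $N/(\alpha M)=\kappa$. Therefore
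$$\bar S=q\sum_{t<M}b^\top H_tb\ge\frac{qM\Delta^2}{12\kappa}.$$

*The quadratic term.* Let $U_t=(2-\alpha)z_t^2-2(1-\alpha)z_tW_t-\alpha W_t^2$. Since $\|\phi\|_2\le1$,
$$\|\theta_t\|_2^2-\|\theta_{t-1}\|_2^2\le2\alpha(W_t-z_t)z_t+\alpha^2(W_t-z_t)^2=-\alpha U_t .$$
Summing over $t$ gives the first inequality below. The second follows from $\mathbb E_{t-1}[W_t\phi(X_t)]=qb$ and $\mathbb EW_t^2\le q$.
$$\sum_{t=1}^MU_t\le0,\qquad\sum_{t=1}^M\mathbb E_{t-1}U_t\ge(2-\alpha)Q-2(1-\alpha)qS-\alpha qM.\tag{7}$$
Taking expectations yields $\mathbb EQ\le\bar S+\alpha qM$. Thus $\mathbb E[2uS-u^2Q]\ge u\bar S-u^2\alpha qM$. Together with (6) and the bound on $\bar S$, this proves (4).

*Local architectures.* Each update replaces one coordinate of $\theta$ by a convex combination of itself and $W_t$, so $|z_t|\le1$. The matrix $\Sigma$ is diagonal and $|b_i|\le\Sigma_{ii}$. Hence $v_t\doteq H_tb$ satisfies $\|v_t\|_\infty\le1$, and also $v_t^\top\Sigma v_t\le b^\top H_tb$.

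Let $\zeta_t$ be $(W_t-z_t)\phi(X_t)$ minus its conditional mean. Then $\theta_t=(I-\alpha\Sigma)\theta_{t-1}+\alpha qb+\alpha\zeta_t$. Unrolling this recursion gives
$$S-\bar S=\sum_{t=1}^Mv_{M-t}^\top\zeta_t .$$
The summands are martingale differences bounded by $4$. Their conditional variances are at most $2q\,v_{M-t}^\top\Sigma v_{M-t}+2\theta_{t-1}^\top\Sigma\theta_{t-1}$, and these sum to at most $2\bar S+2Q$. By (F3) with $\lambda=u/16$, with probability at least $1-e^{-K}$,
$$uS\ge\tfrac78u\bar S-\tfrac18u^2Q-16K.\tag{8}$$

Next, $|U_t|\le4$ and $|U_t|\le4|z_t|+\alpha W_t^2$, so $\sum_t\mathbb E_{t-1}U_t^2\le32Q+2\alpha qM$. Apply (F3) to $\mathbb E_{t-1}U_t-U_t$ with $\lambda=1/64$ and use (7). With probability at least $1-e^{-K}$,
$$Q-2S_+-\alpha qM\le\tfrac12Q+\tfrac1{32}\alpha qM+64K .$$
Consequently $Q\le4S_++E$, where $E\doteq3\alpha qM+128K$.

Suppose that both events hold. If $S\ge0$, apply (8) to one of the two copies of $uS$. Since $uS\ge\frac92u^2S$, we obtain
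$$2uS-u^2Q\ge\tfrac78u\bar S-\tfrac98u^2E-16K.$$
If $S<0$, then $Q\le E$, and applying (8) to both copies gives
$$2uS-u^2Q\ge\tfrac74u\bar S-\tfrac54u^2E-32K.$$
In either case $2uS-u^2Q\ge\frac78u\bar S-4u^2\alpha qM-35K$. The claim follows from (6), the bound on $\bar S$, and $M\ge n$. ∎

### C. Proof of Theorem 3.4

Since $\mathcal E(\hat f)\le4$, we may assume that $n$ is large and that $\ln(1/\delta)\le n/10$. A correction requests a binomial number of labelled pairs with mean $n$, so it runs out with probability at most $e^{-n/3}$. There are $O(\ln^2n)$ corrections. We may therefore analyze them as if the supply were unlimited, at a cost of $O(1/n)$ in expectation and $\delta/4$ in probability.

Write $\psi=\psi(n,m)$. Let $i$ be the smallest level with $N_i\ge n^{p/(p+2)}$, and let $J$ be the smallest $j\ge i$ with $a_{j+1}<\psi$. Then
$$N_i/n\le2\psi,\qquad a_i^2\le\psi,\qquad a_J\le2\psi,\qquad\psi\le a_j\le n^{-1/(p+2)}\quad(i<j\le J).$$
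Moreover $N_J\le n^2$, because $\psi^{-p}\le n^{p/(p-1)}$. Let $g=g_i$ and $\varepsilon=\mathcal L(g)-\inf_{\mathcal C_i}\mathcal L$.

*Choice of the shrinkage factors.* For $i<j\le J$ put $\bar u_j^3=a_j^2\kappa_j/(q_j^2\alpha_j)$. The definitions give the following values.

| Range | $\bar u_j^3$ | $\kappa_j^2\alpha_j/q_j$ |
|---|---|---|
| $N_j\le n$ | $a_j^2n/N_j$ | $N_j/n$ |
| $n<N_j\le m$ | $a_j^2N_j^2/n^2$ | $N_j/n$ |
| $N_j>m$ | $a_j^2N_jm/n^2$ | $N_j^2/(nm)$ |

In the first row $\bar u_j\le1$ because $j>i$. In the other two rows $\bar u_j\le1$ because $a_jN_j=a_j^{1-p}\le\psi^{1-p}\le n$. Also $\bar u_j^3\ge a_j^2\ge n^{-3}$. Hence the grid contains a value $u_j\in(\bar u_j/16,\bar u_j/8]$, and for this value
$$\rho_j\doteq\frac{a_j^2\kappa_j}{q_ju_j}+q_j\alpha_ju_j^2\le C\Big(\frac{a_j^4\kappa_j^2\alpha_j}{q_j}\Big)^{1/3}
\le C\max\Big\{\frac{a_j^{4-p}}n,\ \frac{a_j^{4-2p}}{nm}\Big\}^{1/3}.$$
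By the definition (1) of $\psi$,
$$\frac{a_j^{4-2p}}{nm}\le\psi^3\Big(\frac\psi{a_j}\Big)^{2p-4},\qquad
\frac{a_j^{4-p}}n\le\begin{cases}\psi^3\,\big(a_jn^{1/(p+2)}\big)^{4-p},&p<4,\\ 1/n,&p=4,\\ \psi^3\,(\psi/a_j)^{p-4},&p>4.\end{cases}$$
Each factor multiplying $\psi^3$ is a nonconstant geometric sequence in $j$ that is at most one for $i<j\le J$. There are $O(\ln n)$ levels. It follows that
$$\Big(\sum_{j=i+1}^J\sqrt{\rho_j}\Big)^2\le C\bar\psi.\tag{9}$$

*The best candidate.* Let $\mathcal E_{\min}$ be the smallest regret among the candidates. Put $\pi_j=\sqrt{\rho_j}/\sum_{j'}\sqrt{\rho_{j'}}$ and $\Delta_{j,l}=\Delta_{j,l}(g)$. Let $\xi_{j,l}$ be the right-hand side of (4) at $u=u_j$, minus $\mathcal L(g)-\mathcal L(g+u_jh_{j,l})$.

Clipping does not increase the loss, and a minimum is at most the average with weights $\pi_j/k$. So Lemma 3.2 gives
$$\mathcal E_{\min}\le2\varepsilon+C\psi+\sum_{j,l}\Big[6Aa_j\Delta_{j,l}-\frac{\pi_jq_ju_j}{2k\kappa_j}\Delta_{j,l}^2+\frac{36\pi_j}kq_j\alpha_ju_j^2+\frac{\pi_j}k\xi_{j,l}\Big].$$
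(If $J=i$, the sum is empty and we use the candidate $g$.) Whatever the value of $\Delta_{j,l}$, the first two terms in the bracket add up to at most $18A^2k\,a_j^2\kappa_j/(\pi_jq_ju_j)$. Hence the first three add up to at most $C\rho_j/\pi_j$, and by (9),
$$\mathcal E_{\min}\le2\varepsilon+C\bar\psi+\sum_{j,l}\frac{\pi_j}k\,\xi_{j,l}.\tag{10}$$

Conditionally on $g$, Lemma 3.3 gives $\mathbb E\xi_{j,l}\le0$. Integrating (F1) gives $\mathbb E\varepsilon\le C\psi$. There are $O(\ln^3n)$ candidates, so integrating (F2) shows that aggregation adds $O(\ln\ln n/n)=O(\psi)$. This proves the bound in expectation.

For a local architecture, take $K=\ln(C\ln n/\delta)$. Use a union bound over (F1), (F2) and the $O(\ln n)$ events $\xi_{j,l}\le315K/n$ of Lemma 3.3. Then (10) gives the second claim. ∎

### D. Proof of Theorem 3.6

Define the *gain* of a function $g$ as $G(g)\doteq\mathcal L(0)-\mathcal L(g)\le1$. Then $\mathcal E(\hat f)\ge G(f)-G(\hat f)$ for every $f\in\mathcal F$. Clipping does not decrease the gain, so we assume that $|\hat f|\le1$.

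*The prior.* Fix a large $N$, and take $x_1,\dots,x_N$ and $a$ from Assumption 3.5. Let $\sigma\in[a,1]$. Let $\pi=0$ or, provided that $m\le N$, let $\pi=m/(2N)$. Independently for each $i$, choose a weight $w_i$ and a sign $\epsilon_i$ as follows.

- With probability $\pi$, the point is *heavy*: $w_i=1/m$ and $\epsilon_i=0$.
- Otherwise it is *light*: $w_i=1/N$ and $\epsilon_i$ is uniform on $\{-1,1\}$.

Put $Z=\sum_iw_i$, so that $Z\ge1$ and $\mathbb EZ\le3/2$. Let $\mu(\{x_i\})=w_i/Z$, and let $Y\in\{-1,1\}$ have conditional mean $\sigma\epsilon_i$ at $x_i$. Writing $g_i=g(x_i)$, we have
$$Z\,G(g)=\sum_iw_i(2\sigma\epsilon_ig_i-g_i^2).$$

Take $f\in\mathcal F$ with $f(x_i)=a\epsilon_i$. Its gain is at least $a\sigma/Z$ times the fraction of light points. With probability at least $4/5$, this fraction is at least $1/4$ and $Z\le15$, so that $G(f)\ge a\sigma/60$. Suppose that
$$\mathbb E\,[G(\hat f)_+]\le a\sigma/600.\tag{11}$$
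Then, under the prior, $\mathbb E\,\mathcal E(\hat f)\ge a\sigma/120$. By Markov's inequality, also $\mathcal E(\hat f)\ge a\sigma/120$ with probability at least $3/5$. Each statement then holds for some distribution in the support of the prior. It remains to establish (11) with $a\sigma$ of the order of $\psi$.

*The gain of an estimator.* Suppose that at each $x_i$ we observe a Poisson$(2nw_i)$ number of labelled points and a Poisson$(2mw_i)$ number of unlabelled points, all independently. Since $Z\ge1$, these data suffice to simulate the original sample, except with probability $2e^{-n/4}$.

Given the Poisson data, the pairs $(w_i,\epsilon_i)$ are independent. Let $\bar w_i$ and $\bar b_i$ be the posterior means of $w_i$ and $w_i\epsilon_i$, and let $w_{\max}$ be the largest possible weight. For an estimate $g$, put $B=\sum_i\bar w_ig_i^2$, and let $\Xi$ be $ZG(g)$ minus its posterior mean. Then
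$$ZG(g)=2\sigma\sum_i\bar b_ig_i-B+\Xi\le2\sigma^2\sum_i\frac{\bar b_i^2}{\bar w_i}+\Xi-\frac B2 .$$
The posterior variance of $\Xi$ is at most $9w_{\max}B$. If $B>0$, then $(\Xi-B/2)_+\le\Xi^2/(2B)$, and if $B=0$, then $\Xi=0$. Using $Z\ge1$ again, we obtain
$$\mathbb E\,[G(\hat f)_+]\le2\sigma^2\Gamma+5w_{\max}+2e^{-n/4},\qquad\Gamma\doteq N\,\mathbb E\big[\bar b_1^2/\bar w_1\big].\tag{12}$$

We now make three choices of the parameters, with $C_1$ a large constant. In each of them the last two terms of (12) are $o(a\sigma)$, because $p>2$. So it suffices to make $\sigma\Gamma/a$ a small constant.

*First term.* Take $\pi=0$, $\sigma=a$ and $N=\lceil C_1n^{p/(p+2)}\rceil$. Then $\Gamma\le\mathbb E\,|\mathbb E[\epsilon_1\mid\text{data}]|$. This is the total variation distance between the laws of the data at $x_1$ under the two signs. By Pinsker's inequality it is at most $\sqrt{3a^2n/N}$, which is small for large $C_1$. Here $a\sigma\asymp n^{-2/(p+2)}$.

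*Third term.* Take $\pi=0$, $\sigma=1$ and $N=\lceil C_1n^{p/(p-1)}\rceil$. By symmetry, $\bar b_1=0$ unless a label is seen at $x_1$. Hence $\Gamma\le2n/N$, and $\Gamma/a$ is small for large $C_1$. Here $a\asymp n^{-1/(p-1)}$.

*Middle term.* This term exceeds the third only if $m^{p-1}\le n^p$, which we therefore assume. Take $\sigma=1$, $N=\lceil C_1(nm)^{p/(2p-1)}\rceil\ge m$ and $\pi=m/(2N)$.

For a possible observation $o$ at $x_1$, let $P_1(o)$ be the joint probability that $x_1$ is light and $o$ is observed. Let $P_0(o)$ be the corresponding probability for a heavy point. Since $\bar b_1=0$ when no label is seen,
$$\Gamma\le N\sum_{o\text{ containing a label}}\frac{(P_1(o)/N)^2}{P_1(o)/N+P_0(o)/m}.$$
Two observations consist of one labelled point and nothing else. For each of them,
$$P_1(o)\le\frac nN,\qquad P_0(o)=\pi\,\frac nm\,e^{-2(n+m)/m}\ge\frac{e^{-4}n}{2N}.$$
Keeping only $P_0(o)/m$ in the denominator shows that they contribute at most $4e^4nm/N^2$ in total.

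For the other observations, keep only $P_1(o)/N$ in the denominator. They contribute at most the probability that a light point is seen at least twice, at least once with a label. This is at most $\frac{2n}N\cdot\frac{2(n+m)}N\le8nm/N^2$.

Thus $\Gamma\le(4e^4+8)\,nm/N^2$, and $\Gamma/a$ is small for large $C_1$. Here $a\asymp(nm)^{-1/(2p-1)}$. ∎

### E. Proof of Proposition 3.7

In both parts $\mu$ is fixed, so unlabelled inputs carry no information.

(i) Divide $[0,1]^d$ into $N$ cubes of side $\ell=1/\lceil C_1n^{1/d}\rceil$, and give each cube $I$ an independent uniform sign $\epsilon_I$. In the interior of $I$ place points $x_{I,0},\dots,x_{I,r}$ with spacing $\ell/(r+2)$ along the first coordinate, in the same relative position in every cube. Give $x_{I,i}$ mass $\binom ri2^{-r}/N$ and label $(-1)^i\epsilon_I$.

A sum of smooth bumps gives $f\in\mathcal H_s$ with $f(X)=c\ell^sY$, and its gain is at least $c\ell^s$. For $g\in\Lambda\mathcal H_s$, the $r$th difference
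$$g_I=2^{-r}\sum_i\binom ri(-1)^ig(x_{I,i})$$
satisfies $|g_I|\le\Lambda\ell^s$, and $G(g)\le\frac2N\sum_I\epsilon_Ig_I$. Cubes without a labelled point contribute zero in expectation. Hence $\mathbb EG(\hat f)\le2\Lambda\ell^sn/N$, which is at most $c\ell^s/2$ for large $C_1$. Finally, $\ell^s\asymp n^{-1/p}$.

(ii) Let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_2^{N_j}$. Let $\mathcal F$ consist of the functions that equal $a_j$ times a $\pm1$-valued parity on one space $\mathbb F_2^{N_j}$ and vanish elsewhere. At most $2^{1+\epsilon^{-p}}$ of them have sup-norm larger than $\epsilon$, which gives the entropy bound.

Choose $j$ with $2n\le N_j<4n$. Let $X$ be uniform on $\mathbb F_2^{N_j}$ and let $Y$ be a uniformly random parity of $X$. The class contains a function with gain at least $a_j$. Outside the span of the labelled inputs, the label is a uniform sign given the data. Hence $\mathbb EG(\hat f)\le2^{n-N_j}\le2^{-n}$. ∎

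### F. Proof of Corollary 4.1

By (5) and the Markov property, each recorded state has conditional law at most $(1+T^{-2})\mu$, given the earlier records. Given that state, its label has a fixed conditional law. Since $m\le T$, the joint law of the records is at most $(1+T^{-2})^m\le1+2/T$ times the law of an independent sample with input distribution $\mu$. Failure probabilities therefore grow by at most a factor of three, and the expectation of the bounded regret changes by $O(1/T)$.

The regression function of the labels satisfies $\|\eta-V\|_\infty\le\gamma^{T_1}\le1/T$. Hence $\big|\|f-\eta\|_\mu^2-\|f-V\|_\mu^2\big|\le4/T$ for every $[-1,1]$-valued $f$. Both claims now follow from Theorem 3.4. ∎
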